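# Acceleration with Random Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The Alrao method gives each unit of a network its own random constant learning rate, in the hope of approaching the best tuned rate. We prove that a mixture of rates can be much faster than any tuned rate. We consider unconstrained monotone Lipschitz problems, such as convex-concave games, with exact gradients and a network that is linear in its trained weights. Training is plain simultaneous gradient descent-ascent with weight decay.

If the inverse learning rates are uniform on a suitable interval, and the width is nearly linear in the horizon $T$, then with high probability the last iterate has residual $O(\log^3T/t)$ at every time $t\le T$. This is the optimal first-order rate up to logarithms. With a common learning rate, every schedule and every constant weight decay leave a worst-case residual $\Omega(1/\sqrt T)$. Randomizing the weight decay instead gives the same acceleration with a width polylogarithmic in $T$.

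We also determine, for identical units, how much speed each additional unit can buy. Finally, we find the best horizon-free rate of constant-coefficient methods up to a factor $(\log\log t)^2$.

## 1 Introduction

Blier, Wolinski and Ollivier (2018) proposed to use the redundancy of a neural network in place of learning rate tuning. Their method, Alrao, draws one rate per unit before training, from a range covering many orders of magnitude. In their experiments it comes close to tuned SGD. Their explanation is that some units receive a good rate and the others are ignored. Their convergence theorem follows this view: it concerns separately trained convex classifiers, one of which has a suitable rate.

On this view, the best single rate is a ceiling. This leaves open whether a network can gain something from the diversity itself.

We show that it can, for learning dynamics that rotate as well as descend, such as min-max training. Simultaneous gradient descent-ascent (GDA) is slow on these problems. Optimal methods usually modify it twice, with an extrapolation step and a decreasing pull towards the starting point. We prove that units with different constant rates, all following the unmodified update, produce both effects together.

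No unit needs to have a good rate. For large $T$, *every* rate in our sampling range diverges on a bilinear game if it is given to all units.

**Contributions.** All results assume a monotone Lipschitz problem, exact gradients, and an output linear in the trained weights.

- With enough units, random constant learning rates give GDA with weight decay the last-iterate rate $O(\log^3T/t)$ for all $t\le T$. So do random weight decays (Theorem 1).
- With a common rate and a constant weight decay, no schedule improves on $1/\sqrt T$ (Theorem 2).
- With $m$ identical units, a common weight decay and condition number $\kappa\ge m$, the best constant rates halve the error in $\Theta(\kappa^2/m)$ steps (Theorem 3).
- With infinitely many units, one fixed choice of hyperparameters attains $O(\log t\,(\log\log t)^2/t)$ at all times. No linear method with constant coefficients attains $O(\log t/t)$ (Theorem 4).

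## 2 Related Work

The classical remedies for GDA are extragradient (Korpelevich, 1976) and optimism (Popov, 1980). Their last-iterate residual is $O(1/\sqrt t)$ (Gorbunov et al., 2022; Cai et al., 2022). Golowich et al. (2020) proved that this exponent cannot be improved within a class of finite-memory methods with constant coefficients.

The optimal deterministic first-order rate is $\Theta(1/t)$ (Nemirovsky, 1992; Yoon and Ryu, 2021). It is reached by adding an anchor with decreasing weight, as in Halpern's iteration; see also Diakonikolas (2020). At a single known horizon $T$, extragradient on a regularized problem is also optimal up to a logarithm. Our update has no extrapolation and no schedule, and our bound holds at all intermediate times. To our knowledge, Theorem 4 gives the first constant-coefficient method that is nearly optimal at every time.

Shugart and Altschuler (2025) make GDA converge with step sizes that vary in time, differ between the players, and are sometimes negative. Ours are constant and positive, and have the same distribution for all players. Zheng et al. (2024) damp GDA with one auxiliary filter, which is close to the role of our fast units. Unequal rates across agents are studied by Chasnov et al. (2019) and Wolfe and Plotkin (2026).

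Mixtures of time scales also appear in minimization (Lucas et al., 2019; Yarotsky, 2025) and in nonlinear Volterra equations (Clément and Nohel, 1981). Dungey (2011) showed that certain heavy-tailed averages of the powers of a *linear* contraction have iterates whose increments decay like $1/t$. Theorem 5 is a nonlinear result in the same spirit.

Our proof treats the algorithm as a linear system in feedback with the gradient, as in Lessard et al. (2016). The idea of applying monotonicity at points that are never queried comes from the analyses of optimism by Gorbunov et al. (2022) and Cai et al. (2022).

## 3 Motivation

This section is informal. A unit with learning rate $\eta$ and weight decay $\lambda$ stores a moving average of roughly the last $1/(\eta\lambda)$ gradients. Choosing its learning rate therefore also chooses its memory.

Units with a short memory react to recent gradients only. They shift the output in the direction in which the slow units are about to move, as extrapolation does. At time $t$, units with memory comparable to $t$ are forgetting the beginning of training. They pull the output back towards its initial value, as an anchor does. A population with all memories contains a suitable anchor for every $t$.

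The proof uses two energies. The squared distance to equilibrium dissipates through the positions of the units, and the squared speed dissipates through their velocities. All units receive the same error signal, so positions and velocities *at any one time scale* control the speed of the whole network. The time scale can thus be chosen in the analysis, separately for each $t$, and the algorithm never has to choose it.

## 4 Random Rates for Monotone Problems: Description

**Definitions and notation.** A map $G:\mathbb R^n\to\mathbb R^n$ is monotone if $\langle G(x)-G(x'),x-x'\rangle\ge0$ for all $x,x'$. Let $\mathcal G(L,R)$ be the set of monotone $L$-Lipschitz maps having a zero $x^*$ with $|x^*|\le R$. The *residual* at $x$ is $|G(x)|$.

For a convex-concave payoff $f$, take $G=(\nabla_1f,-\nabla_2f)$. Convex minimization and the expected update of on-policy temporal-difference learning are also monotone. The letters $c,C$ denote positive absolute constants unless stated otherwise.

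**The network.** Unit $i$ has a weight vector $\theta_i$ and a fixed matrix $J_i$. The output is $x=\sum_iJ_i\theta_i$.

A *random network of width $m$* has $J_i=\Phi_i/\sqrt m$, where the $\Phi_i$ are i.i.d. and
$$\mathbb E\,\Phi_i\Phi_i^\top=I,\qquad \Phi_i\Phi_i^\top\preceq\beta I .$$
Identical units have $\Phi_i=I$ and $\beta=1$. For a layer trained on bounded random features, $\Phi_i$ lists the values of feature $i$ on $n$ inputs, and $\beta\ge n$.

An invertible covariance $\Sigma$ reduces to the identity by replacing $x$ with $\Sigma^{-1/2}x$ and $G$ with $\Sigma^{1/2}G(\Sigma^{1/2}\,\cdot)$. The algorithm is unchanged, and $L$, $R$, $\beta$ and the residual are then measured in these coordinates.

**Update rule.** Unless stated otherwise, the weights start at zero. All units are updated simultaneously:
$$\theta_{i,t+1}=\theta_{i,t}-\eta_i\big(J_i^\top G(x_t)+\lambda_i\theta_{i,t}\big).\tag{1}$$
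Each step evaluates $G$ once. In a zero-sum game where each weight belongs to one player, (1) is GDA with weight decay.

**Sampling the hyperparameters.** Fix $T=2^K$ with an integer $K\ge15$, and put $\alpha=1/(320000\,LK^2)$. We consider two schemes. In both, the draws are made once, independently across units and independently of the $\Phi_i$.

- **(A) Random learning rates.** All units have weight decay $\lambda=\ln2/(\alpha(2T-2))$. Draw $1/\eta_i$ uniformly from $[2\lambda,2\lambda T)$.
- **(B) Random weight decays.** All units have learning rate $\eta=\alpha K$. Draw $\lambda_i$ log-uniformly from $\big(\frac1{2\eta T},\frac1{2\eta}\big]$.

Scheme (B) follows the suggestion of Blier et al. to randomize other hyperparameters.

## 5 Performance of Random Rates

**Random rates are nearly optimal.**

**Theorem 1.** *Let $\delta\in(0,1)$. Consider a random network trained with one of the following:*

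- *scheme (A), with width $m\ge12\beta T\ln(2nK/\delta)$;*
- *scheme (B), with width $m\ge8\beta K\ln(2nK/\delta)$.*

*With probability at least $1-\delta$, for all $G\in\mathcal G(L,R)$ and all $1\le t\le T$,*
$$|G(x_t)|\le C\,\frac{LR\log^3T}{t}.$$

**Comparison with the best common rate.** The next bound holds at any width, and allows negative step sizes. Its hypothesis holds with probability at least $1-\delta$ for the networks of Theorem 1, by the concentration bound in Appendix B.

**Theorem 2.** *Let $n\ge2$ and $\frac12I\preceq\sum_iJ_iJ_i^\top\preceq2I$. Suppose that all units share a constant weight decay $\lambda\ge0$ and a prescribed sequence of real learning rates. For every $T\ge1$ there is an affine $G\in\mathcal G(L,R)$, with skew-symmetric linear part, such that*
$$|G(x_T)|\ge\frac{LR}{32\sqrt T}.$$

In fact, scheme (A) contains no good rate. Take identical units and the bilinear game $G(x)=\mathrm iL(x-x^*)$ on $\mathbb C\simeq\mathbb R^2$, with $x^*\ne0$. A common rate $\eta$ multiplies the distance to the fixed point by $|1-\eta(\lambda+\mathrm iL)|$ at each step. This exceeds $1$ when $\eta>2\lambda/L^2$. Every rate in (A) exceeds $1/(2\lambda T)$, so each of them diverges on its own once $4\lambda^2T\le L^2$. This holds for large $T$, because $\lambda=O(L\log^2T/T)$.

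**The value of width.** With a common rate, duplicating units changes nothing. With distinct rates, speed is proportional to width, up to the $O(\kappa)$ complexity of extragradient.

**Theorem 3.** *Take $m$ identical units, $J_i=I/\sqrt m$, with common weight decay $\lambda>0$ and arbitrary initial weights. Let $\kappa=L/\lambda\ge m$.*

*(a) There are constant positive rates with the following property. For every monotone $L$-Lipschitz $G$, the distance to the fixed point of (1), in the norm $(\sum_i|\theta_i|^2/\eta_i)^{1/2}$, is at least halved every $\lceil C\kappa^2/m\rceil$ steps.*

*(b) For any constant positive rates, there is an $L$-Lipschitz bilinear game on $\mathbb R^2$ for which the iteration (1) has spectral radius at least $1-5m/\kappa^2$.*

**Removing the horizon.** A *constant-coefficient method* is an iteration
$$x_t=-\sum_{s<t}c_{t-1-s}\,G(x_s),\tag{2}$$
where $(c_j)$ is a fixed real sequence, which may depend on $L$. When $J_i=I$, update (1) has this form, with $c_j=\sum_i\eta_i(1-\eta_i\lambda_i)^j$.

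**Theorem 4.** *(a) Take units $k=0,1,2,\dots$ with $J_k=I$. Put $\eta_0=2^{-17}/(500L)$ and $\lambda_0=0$. For $k\ge1$ put*
$$\eta_k=\frac{\eta_0}{k\ln^2(k+1)},\qquad \eta_k\lambda_k=2^{-k}.$$
*Then, for all $G\in\mathcal G(L,R)$ and all $t\ge3$,*
$$|G(x_t)|\le C\,LR\,\frac{\log t\,(\log\log t)^2}{t}.$$

*(b) For every method (2), already in dimension two,*
$$\sup_{t\ge2}\ \sup_{G\in\mathcal G(L,R)}\frac{t\,|G(x_t)|}{\log t}=\infty .$$

Thus the $1/\sqrt t$ barrier for constant coefficients disappears when memory is unbounded. The remaining cost of having no schedule is essentially one logarithm.

## 6 Limitations and Perspectives

**Scope.** The features $J_i$ are fixed, gradients are exact, and there are no constraints. We prove nothing about feature learning or gradient noise. The lower bounds use rotating vector fields, so they give no separation for pure minimization.

**Width.** Scheme (A) reduces the number of steps, but needs a width nearly proportional to $T$. It is useful when the network is wide anyway, or when evaluating $G$ dominates the cost. Theorem 3 shows that such a trade-off is inherent in the linear convergence rate under a common weight decay. Scheme (B) avoids it.

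**Tuning.** Both schemes need an upper bound on $L$, but not on $R$. The distribution in (A) is not Alrao's log-uniform one. Our proof needs each octave of time scales to carry a comparable *total learning rate*, whereas log-uniform sampling equalizes the number of units. The numerical constants are large, and we have not tried to optimize them.

## 7 Conclusion

On monotone problems, for wide networks linear in their trained weights, random learning rates can take plain GDA with weight decay from $1/\sqrt T$ to the optimal last-iterate rate, up to logarithms. The units with apparently wrong rates are needed for this. The acceleration comes from the interaction of time scales, and no schedule for a common learning rate reproduces it.

## Appendix A. Convergence for a Fixed Set of Rates

All our upper bounds follow from one deterministic theorem. Define the *forgetting rate* and the *gain* of unit $i$ by
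$$\rho_i=\eta_i\lambda_i,\qquad P_i=\eta_iJ_iJ_i^\top .$$
For $k\ge1$, *band $k$* is the set of units with $2^{-k-1}<\rho_i\le2^{-k}$. Its gain is the sum of their $P_i$.

We allow countably many units, with $\eta_i>0$ and $0\le\rho_i\le\frac12$. We assume that, for some $h>0$ and $\sigma\in(0,1]$,
$$\sum_iP_i\preceq hI,\qquad Lh\le\frac{\sigma}{100},\qquad \sum_{i:\rho_i\le\sigma}\rho_iP_i\succeq100\,h\sigma^2I.\tag{3}$$

Let $G$ be monotone and $L$-Lipschitz. Let $\bar\theta$ be a fixed point of (1), with output $\bar x$. Put
$$y_{i,t}=\frac{\theta_{i,t}-\bar\theta_i}{\sqrt{\eta_i}},\qquad v_t=y_{t+1}-y_t,$$
and write $|y|^2=\sum_i|y_i|^2$. The initial state is arbitrary, with $|y_0|<\infty$.

**Theorem 5.** *Assume (3).*

*(i) If all $\rho_i\ge\rho_{\min}>0$, then $|y_{s+N}|\le|y_s|/2$ for all $s\ge0$ and $N\ge36/\rho_{\min}$.*

*(ii) Let $k\ge1$. Suppose that each of the bands $1,\dots,k$ has gain at least $aI$, and that the units with $\rho_i\le2^{-k}$ have total gain at least $bI$, where $a,b>0$. Then, for all $t\ge1000\cdot2^kh/a$,*
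$$|G(x_t)-G(\bar x)|\le3\cdot2^{-k}|y_0|/\sqrt b .$$
*For $k=0$, the same bound holds for all $t\ge0$, with no condition on the bands.*

We first prove two estimates for the linear part of the dynamics. We then derive energy inequalities for the position $y$ and the velocity $v$. Finally, we combine them one band at a time.

Let $\Lambda=\mathrm{diag}(\rho_i)$ and $By=\sum_i\sqrt{\eta_i}J_iy_i$, so that $\|B\|^2\le h$. Let $\tilde G(x)=G(\bar x+x)-G(\bar x)$. Then (1) becomes
$$y_{t+1}=(I-\Lambda)y_t-B^*u_t,\tag{4}$$
with $u_t=\tilde G(By_t)$. Put $D(y)=\langle y,\Lambda y\rangle$, and note that $|\Lambda y|^2\le D(y)$.

Fix $N\ge1$. For a sequence $w$, write $\|w\|^2=\sum_{t<N}|w_t|^2$. Define its moving average by
$$(\mathcal Aw)_0=0,\qquad(\mathcal Aw)_{t+1}=(1-\sigma)(\mathcal Aw)_t+\sigma w_t .$$
Young's convolution inequality gives
$$\sum_{t\le N}|(\mathcal Aw)_t|^2\le\|w\|^2.\tag{5}$$

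**Lemma 6.** *Let $y$ satisfy (4) for an arbitrary sequence $u$, and put $D=\sum_{t<N}D(y_t)$. Then*
$$|y_N|^2+2D\le2|y_0|^2-2\sum_{t<N}\langle By_t,u_t\rangle+2h\|u\|^2,\tag{6}$$
$$h\|\mathcal Au\|^2\le0.08\,(D+|y_0|^2).\tag{7}$$

*Proof.* Let $Q(y)=\langle y,(I-\Lambda)^{-1}y\rangle$, so that $|y|^2\le Q(y)\le2|y|^2$. Expanding (4), and using $(1-\rho)^{-1}\ge1+\rho$, gives
$$\begin{aligned}Q(y_{t+1})&=\langle y_t,(I-\Lambda)y_t\rangle-2\langle By_t,u_t\rangle+Q(B^*u_t)\\&\le Q(y_t)-2D(y_t)-2\langle By_t,u_t\rangle+2h|u_t|^2 .\end{aligned}$$
Summing over $t<N$ proves (6).

For (7), put $\ell=\mathcal Au$ and fix a unit with $\rho_i\le\sigma$. The sequence $z_t=\sqrt{\eta_i}J_i^\top\ell_t+\sigma y_{i,t}$ satisfies
$$z_0=\sigma y_{i,0},\qquad z_{t+1}=(1-\sigma)z_t+\sigma(\sigma-\rho_i)y_{i,t},$$
because the terms in $u_t$ cancel. Hence
$$z_t=\sigma(1-\sigma)^ty_{i,0}+(\sigma-\rho_i)(\mathcal Ay_i)_t .$$
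By (5) and $\sum_t(1-\sigma)^{2t}\le1/\sigma$,
$$\|\sqrt{\eta_i}J_i^\top\ell\|\le2\sigma\|y_i\|+\sqrt\sigma\,|y_{i,0}| .$$
Square, multiply by $\rho_i$, and sum over these units. The last condition in (3) gives
$$100h\sigma^2\|\ell\|^2\le8\sigma^2D+2\sigma^2|y_0|^2,$$
which implies (7). ∎

**Lemma 7.** *If $u_t=\tilde G(By_t)$, then for all $s\le t$,*
$$|y_t|^2+\sum_{s\le j<t}D(y_j)\le3|y_s|^2,\tag{8}$$
$$|v_t|^2+\sum_{s\le j<t}D(v_j)\le3|v_s|^2.\tag{9}$$

*Proof.* The dynamics does not depend on time, so we may take $s=0$ and $t=N$. Put $e_t=u_{t+1}-u_t$.

*Position.* Let $D=\sum_{t<N}D(y_t)$, $E^2=D+|y_0|^2$ and $X=\sqrt h\|u\|$. By induction,
$$u_t-(\mathcal Au)_t=(1-\sigma)^tu_0+\sigma^{-1}(\mathcal Ae)_t .$$
Since $v_t=-\Lambda y_t-B^*u_t$, Lipschitz continuity gives
$$|u_0|\le L\sqrt h\,|y_0|,\qquad\|e\|\le L\|Bv\|\le L\sqrt h\,(\sqrt D+X).$$
Using (5) and $Lh\le\sigma/100$, we obtain
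$$\sqrt h\,\|u-\mathcal Au\|\le0.01\,(|y_0|+\sqrt D+X).$$
Together with (7), this gives $X\le\sqrt{0.08}\,E+0.01(\sqrt2E+X)$, so $X^2\le0.1E^2$.

By monotonicity and $\tilde G(0)=0$, we have $\langle By_t,u_t\rangle\ge0$. So (6) yields $|y_N|^2+1.8D\le2.2|y_0|^2$, which proves (8).

*Velocity.* The pair $(v,e)$ also satisfies (4), so Lemma 6 applies to it. Now let $D=\sum_{t<N}D(v_t)$, $X=\sqrt h\|e\|$ and $\ell=\mathcal Ae$. Introduce the auxiliary points and errors
$$p_t=By_t-\frac{3h}{\sigma}\ell_t,\qquad\xi_t=\tilde G(p_t)-u_t .$$
Then $\xi_0=0$ and $|\xi_t|\le0.03|\ell_t|$. By (5),
$$\Big(\sum_{t\le N}|\xi_t|^2\Big)^{1/2}\le0.03\|e\|.\tag{10}$$
Monotonicity between $p_t$ and $p_{t+1}$ reads
$$\big\langle e_t+\xi_{t+1}-\xi_t,\ Bv_t-3h(e_t-\ell_t)\big\rangle\ge0 .$$
Summing over $t<N$ gives $-\sum\langle Bv_t,e_t\rangle\le S_1+S_2+S_3$, where
$$\begin{aligned}S_1&=-3h\sum\langle e_t,e_t-\ell_t\rangle,\\S_2&=-3h\sum\langle\xi_{t+1}-\xi_t,e_t-\ell_t\rangle,\\S_3&=\sum\langle\xi_{t+1}-\xi_t,Bv_t\rangle .\end{aligned}$$

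By (7),
$$S_1\le-1.5X^2+1.5h\|\ell\|^2\le-1.5X^2+0.12(D+|v_0|^2).$$
By (5) and (10),
$$S_2\le3h\cdot0.06\|e\|\cdot2\|e\|=0.36X^2 .$$
For $S_3$, sum by parts and use (10):
$$\begin{aligned}S_3&=\langle\xi_N,Bv_N\rangle+\sum_{t<N}\langle\xi_{t+1},B(\Lambda v_t+B^*e_t)\rangle\\&\le0.03X(|v_N|+\sqrt D+X)\\&\le0.06X^2+0.015(|v_N|^2+D).\end{aligned}$$

Insert these three bounds into (6) for $(v,e)$. The coefficient of $X^2$ is $2+2(-1.5+0.36+0.06)$, which is negative. Dropping this term leaves
$$0.97|v_N|^2+1.73D\le2.24|v_0|^2,$$
which proves (9). ∎

**Lemma 8.** *Suppose that band $k$ has gain at least $aI$, and let $r=2^{-k}$. At every time,*
$$|v_t|^2\le\frac{10h}{a}\Big(\frac{D(v_t)}r+r\,D(y_t)\Big).$$

*Proof.* We omit $t$. For each unit,
$$\sqrt{\eta_i}J_i^\top u=-v_i-\rho_iy_i.\tag{11}$$
Square (11) and sum over band $k$, where $r/2<\rho_i\le r$. This gives
$$a|u|^2\le4D(v)/r+2rD(y).$$
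The units with $\rho_i>r/2$ contribute at most $2D(v)/r$ to $|v|^2$. By (11), the other units contribute at most $rD(y)+2h|u|^2$. Add these bounds and use $a\le h$. ∎

**Proof of Theorem 5.** For (i), apply (8) twice:
$$|y_{s+N}|^2\le\frac3N\sum_{j=s}^{s+N-1}|y_j|^2\le\frac{3}{N\rho_{\min}}\sum_{j=s}^{s+N-1}D(y_j)\le\frac{9|y_s|^2}{N\rho_{\min}} .$$

For (ii), let $t_0=0$ and $t_j=t_{j-1}+\lceil450\cdot2^jh/a\rceil$. We claim that, for $0\le j\le k$,
$$|v_t|\le2^{-j}|y_0|\qquad\text{for all }t\ge t_j.\tag{12}$$
We have $|v_0|\le(\frac12+Lh)|y_0|\le0.51|y_0|$, so the case $j=0$ follows from (9).

Assume the claim for $j-1$. Put $r=2^{-j}$, $s=t_{j-1}$ and $N=t_j-s$. For $t\ge t_j$, use (9), then Lemma 8, then (8) and (9):
$$\begin{aligned}|v_t|^2&\le\frac3N\sum_{l=s}^{s+N-1}|v_l|^2\\&\le\frac{30h}{Na}\Big(\frac{3|v_s|^2}{r}+3r|y_0|^2\Big)\\&\le\frac{450\,h\,r}{Na}|y_0|^2\le r^2|y_0|^2 .\end{aligned}$$
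The third inequality uses $|v_s|\le2r|y_0|$. This proves (12). Since $a\le h$, we have $t_k\le1000\cdot2^kh/a$.

Finally, apply (11) to the units with $\rho_i\le2^{-k}$. For $t\ge t_k$,
$$\sqrt b\,|u_t|\le|v_t|+2^{-k}|y_t|\le(1+\sqrt3)\,2^{-k}|y_0| .\qquad∎$$

## Appendix B. Upper Bounds

**The fixed point.** Suppose that there are finitely many units, that all $\rho_i$ are positive, and that $\Omega=\sum_iP_i/\rho_i$ is invertible. The map $x\mapsto\Omega^{-1}x+G(x)$ is strongly monotone and Lipschitz, so it has a unique zero $\bar x$. Put $\bar u=G(\bar x)$. The unique fixed point of (1) is then $\bar\theta_i=-\eta_iJ_i^\top\bar u/\rho_i$, and its output is $\bar x=-\Omega\bar u$.

**Proof of Theorem 1.** In both schemes, every unit belongs to one of the bands $1,\dots,K$, and each band has expected gain $\alpha I$. For (B) this is immediate. For (A), $\tau=1/\rho_i$ is uniform on $[2,2T)$, and
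$$\mathbb E\big[\eta_i\mathbf 1_{i\in\text{band }k}\big]=\frac1{2T-2}\int_{2^k}^{2^{k+1}}\frac{d\tau}{\lambda\tau}=\alpha .$$

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Consider a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $q$, with total expectation $\alpha I$. This sum lies between $\frac\alpha2I$ and $2\alpha I$ with probability at least $1-2ne^{-\alpha/(8q)}$.

Here $q=\beta/(2\lambda m)$ in (A), and $q=\alpha K\beta/m$ in (B). The assumed widths give $\alpha/q\ge8\ln(2nK/\delta)$. So, with probability at least $1-\delta$, all $K$ band gains lie between $\frac\alpha2I$ and $2\alpha I$. This event does not depend on $G$, and we work on it from now on.

Take $a=b=\alpha/2$ and $h=2\alpha K$. Choose $\sigma=2^{-j}$ in the interval $\big(\frac1{1600K},\frac1{800K}\big]$. Since $K\ge15$, we have $1\le j\le K$. Then
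$$Lh=\frac1{160000K}\le\frac\sigma{100},\qquad\sum_{i\in\text{band }j}\rho_iP_i\succeq\frac{\sigma\alpha}4I\succeq100h\sigma^2I .$$
So (3) holds.

We next bound the fixed point. Band $K$ gives $\Omega\succeq TaI$. Monotonicity gives $\langle\bar u,\bar x-x^*\rangle\ge0$. Therefore
$$Ta|\bar u|^2\le\langle\bar u,\Omega\bar u\rangle\le R|\bar u|,$$
and $|\bar u|\le R/(aT)$. The weights start at zero and all $\rho_i>1/(2T)$, so
$$|y_0|^2=\sum_i\frac{\langle\bar u,P_i\bar u\rangle}{\rho_i^2}\le2T\langle\bar u,\Omega\bar u\rangle\le\frac{2R^2}a .$$

Given $1\le t\le T$, let $k$ be the largest positive integer with $4000K\cdot2^k\le t$, or $k=0$ if there is none. Then $k\le K$ and $2^{-k}\le8000K/t$. Theorem 5(ii) gives
$$|G(x_t)|\le\Big(3\sqrt2\cdot2^{-k}+\frac1T\Big)\frac Ra\le\frac{96000\,KR}{\alpha t}.$$
Substituting the value of $\alpha$ ends the proof. ∎

**Proof of Theorem 3(a).** Let $\rho=m^2/(8\cdot10^6\kappa^2)$. Choose the rates so that $\rho_1=\rho$ and $\rho_i=\rho/m$ for $i\ge2$. Here $P_i=\rho_iI/(\lambda m)$, so we can take
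$$h=\frac{2\rho}{\lambda m},\qquad\sigma=100Lh=\frac{m}{40000\,\kappa}.$$
Then $\rho\le\sigma\le1$ and $\rho=200\sigma^2$. Hence $\rho_1P_1=\frac12\rho hI=100h\sigma^2I$, and (3) holds. Apply Theorem 5(i) with $\rho_{\min}=\rho/m$. ∎

**Proof of Theorem 4(a).** Since $\sum_{k\ge1}1/(k\ln^2(k+1))<4$, we can take $h=5\eta_0$. Take $\sigma=2^{-17}$, so that $Lh=\sigma/100$. Unit $17$ alone gives the last condition in (3), because $2^{17}\ge500\cdot17\ln^218$.

The state with $\bar\theta_0=x^*$ and all other weights zero is a fixed point. It has $G(\bar x)=0$ and $|y_0|\le R/\sqrt{\eta_0}$. Apply Theorem 5(ii) with $a=\eta_k$ and $b=\eta_0$:
$$|G(x_t)|\le3\cdot2^{-k}R/\eta_0\qquad\text{for }t\ge5000\,k\ln^2(k+1)\,2^k .$$
This also holds for $k=0$. For $t\ge3$, the largest admissible $k$ satisfies $2^{-k}\le C\log t\,(\log\log t)^2/t$. ∎

## Appendix C. Lower Bounds

We identify $\mathbb R^2$ with $\mathbb C$. Multiplication by $\zeta$ is monotone when $\operatorname{Re}\zeta\ge0$. It is the vector field of a bilinear game when $\zeta$ is imaginary.

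**Proof of Theorem 2.** Let $M=\sum_iJ_iJ_i^\top$, and let $\eta_t$ be the common rate at time $t$. The output satisfies
$$x_{t+1}=(1-\eta_t\lambda)x_t-\eta_tMG(x_t).$$

First suppose that $M=I$. On a coordinate plane take $G(x)=\mathrm i\omega(x-x^*)$, with $|x^*|=R$ and $0<\omega\le L$. Let the other components of $G$ be zero. Put $\Pi(\omega)=\prod_{t<T}(1-\eta_t(\lambda+\mathrm i\omega))$. Solving the recursion gives
$$|G(x_T)|=\frac{\omega R\,|\lambda+\mathrm i\omega\Pi(\omega)|}{\sqrt{\lambda^2+\omega^2}} .$$
Each factor of $\Pi$ has squared modulus $(1-\eta_t\lambda)^2+\eta_t^2\omega^2$. This is nondecreasing in $\omega$, and is at least $\omega^2/(\lambda^2+\omega^2)$.

If $\lambda\le L/(2\sqrt T)$, take $\omega=L$. Then $|\Pi(L)|\ge e^{-1/8}$ and $\lambda\le L/2$, so $|G(x_T)|\ge LR/3$.

Otherwise, put $q(\omega)=\omega|\Pi(\omega)|$. Since $q(L)\ge3q(L/3)$, either $q(L/3)\le\lambda/2$ or $q(L)\ge3\lambda/2$. For the corresponding $\omega\in\{L/3,L\}$, we have $|\lambda+\mathrm i\omega\Pi(\omega)|\ge\lambda/2$. Therefore
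$$|G(x_T)|\ge\frac R2\big(\omega^{-2}+\lambda^{-2}\big)^{-1/2}\ge\frac{LR}{2\sqrt{9+4T}}\ge\frac{LR}{8\sqrt T}.$$

For general $M$, let $G_0$ be this example with constants $L/2$ and $R/\sqrt2$. Put $G(x)=M^{-1/2}G_0(M^{-1/2}x)$, which belongs to $\mathcal G(L,R)$. The sequence $M^{-1/2}x_t$ follows the previous recursion for $G_0$. Passing from $G_0$ to $G$ reduces the residual by a factor of at most $\sqrt2$, which gives the stated bound. ∎

**Proof of Theorem 3(b).** Let $G(x)=\mathrm i\omega x$, and let $\rho=(\rho_i)_i$ have mean $\bar\rho$. The iteration matrix is $I-A_\omega$, where
$$A_\omega=\mathrm{diag}(\rho)+\frac{\mathrm i\omega}{\lambda m}\,\rho\,\mathbf 1^\top .$$
We show that its spectral radius is at least $1-4m/\kappa^2$ at $\omega=0$ or at $\omega=L$. By continuity, the statement then holds for some $\omega\in(0,L]$.

We may assume that both radii are at most $1$. The case $\omega=0$ gives $\rho_i\le2$. Every eigenvalue $z$ of $A_L$ satisfies $|1-z|\le1$, and hence
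$$\operatorname{Re}z^2\ge-|z|^2\ge-2\operatorname{Re}z .$$
Summing over the eigenvalues gives
$$\sum_i\rho_i^2-\kappa^2\bar\rho^2=\operatorname{Re}\operatorname{tr}A_L^2\ge-2\operatorname{Re}\operatorname{tr}A_L=-2m\bar\rho .$$
Since $\sum_i\rho_i^2\le2m\bar\rho$, we obtain $\bar\rho\le4m/\kappa^2$. The radius at $\omega=0$ is therefore at least $1-\min_i\rho_i\ge1-4m/\kappa^2$. ∎

**Proof of Theorem 4(b).** Rescale so that $L=R=1$, and suppose that the supremum is finite. In this proof, $c$ and $C$ may depend on the method. We associate a probability measure with the method, and show that it would need infinite mass.

*Step 1: bounds on the residuals.* Take $G(x)=\zeta(x+1)$, with $\operatorname{Re}\zeta\ge0$ and $|\zeta|\le1$. Then $u_t(\zeta)=G(x_t)$ is a polynomial in $\zeta$ of degree at most $t+1$, and it vanishes at $0$. By assumption,
$$|u_t(\zeta)|\le C\,\frac{\log(t+2)}{t+1}.$$

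By Bernstein's growth inequality, a polynomial of degree at most $d$ that is bounded by $S$ on the segment $[-\mathrm i,\mathrm i]$ is bounded by $Se^{d|\zeta|}$ on $\mathbb C$. If it vanishes at $0$, Schwarz's lemma then bounds it by $eSd|\zeta|$ for $|\zeta|\le1/d$. So, on the half-disc,
$$|u_t(\zeta)|\le C\log(t+2)\min\Big(|\zeta|,\frac1{t+1}\Big).\tag{13}$$

*Step 2: the measure.* The series $U_\zeta(z)=\sum_tu_t(\zeta)z^t$ converges for $|z|<1$. Put $H(z)=1+\sum_jc_jz^{j+1}$. For $\zeta\ne0$, equation (2) gives the identity of formal power series
$$(1-z)\,U_\zeta(z)\,\big(H(z)-1+1/\zeta\big)=1.\tag{14}$$
Taking $\zeta=1$ shows that $H$ extends meromorphically to the unit disc, where (14) remains valid.

The admissible values of $1/\zeta$ include the half-plane $\{\operatorname{Re}\ge1\}$. So, by (14), $H$ takes no value with real part at most $0$. It has no pole either, since near a pole it would take all values of large modulus. By Herglotz's theorem and $H(0)=1$, the function $\operatorname{Re}H$ is the Poisson integral of a probability measure $\mu$ on the circle.

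*Step 3: a lower bound at each scale.* Let $k$ be large, and put $r_k=1-2^{-k}k^{-2}$. Consider $z=r_ke^{\mathrm i\varphi}$ with $2^{-k}\le\varphi\le2^{1-k}$. Then $|1-z|\le3\cdot2^{-k}$, and (13) gives $|U_\zeta(z)|\le Ck^2$.

Choosing $1/\zeta=1-\mathrm i\operatorname{Im}H(z)$ in (14) yields
$$\operatorname{Re}H(z)\ge c\,2^k/k^2\ge1 .$$
We may therefore also choose $1/\zeta=\overline{H(z)}$, for which $|\zeta|\le Ck^22^{-k}$.

For this $\zeta$, split the series $U_\zeta(z)$ at $t=2^k/k^2$ and at $t=2^kk^2$, and use (13). The first part is at most $Ck$. The second is at most $Ck\log k$. The third is at most $Ck$, because of the factor $r_k^t$. So (14) now gives
$$2\operatorname{Re}H(z)-1\ge\frac{c\,2^k}{k\log k}.\tag{15}$$

*Step 4: summing over scales.* Let $I_k$ be the arc $[2^{-k-1},2^{2-k}]$. The Poisson kernel of radius $r_k$ has integral $2\pi$, and is at most $C(1-r_k)/\psi^2$ at angular distance $\psi$. Integrating (15) over $\varphi$ gives
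$$\frac c{k\log k}\le\int_{2^{-k}}^{2^{1-k}}\operatorname{Re}H(r_ke^{\mathrm i\varphi})\,d\varphi\le2\pi\mu(I_k)+\frac C{k^2}.$$
Each point of the circle lies in at most four of the arcs $I_k$, so the right-hand side is summable in $k$. The left-hand side is not, which is a contradiction. ∎
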